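# Opinion Leaders on Expanders: How Connected Sparse Attention Can Delay Consensus

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu and Song prove that tokens on a connected attention mask align at a rate set by its spectral gap, provided they start in one small spherical cap. Without that proviso, consensus still occurs from almost every initial state. We show that the rate does not survive. For every dimension $d\ge3$ and inverse temperature $\beta>0$, we construct sparse, unweighted, undirected masks on $n$ tokens whose **spectral gap is bounded below by a constant**. When each token is drawn independently from its own cap of fixed radius, with high probability the tokens form prescribed clusters and **stay in them for time $n^{c}$**. Hence no function of the spectral gap bounds the consensus time, even up to a factor $n^{o(1)}$. In the construction, a vanishing fraction of the tokens acts as a feedback controller that balances all the others at an unstable equilibrium.

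## 1 Introduction

A sparse attention mask determines which tokens exchange information. When tokens are modeled as particles on the sphere (Geshkovski et al., 2025), the mask becomes an interaction graph. Liu and Song (2026) study two such models. In their *explicit* model, a token climbs the potential of fixed representatives, whose local maxima are called opinion leaders. In their *implicit* model, tokens interact on an undirected graph with self-loops:

$$
\dot x_i=\frac1{\deg(i)}\sum_{j\sim i}\mathcal K(x_i,x_j),\qquad
\mathcal K(x,y)=e^{\beta\langle x,y\rangle}\mathbf P_x^\perp(y),\qquad x_i\in\mathbb S^{d-1}.\tag{1}
$$

Suppose a connected component has normalized Laplacian gap $\lambda$ and starts in a cap of radius $\alpha<\pi/4$. Their Theorem 2.6 gives consensus at the exponential rate $\lambda\cos(2\alpha)e^{\beta\cos 2\alpha}$. For $d\ge3$, almost every initial state reaches consensus with no cap condition (Markdahl et al., 2018; Criscitiello et al., 2024). This suggests an extension: *does the spectral gap still control the consensus time for random tokens that do not share a cap?*

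There is good reason to expect so. On an expander, every configuration far from consensus has a direction that expands at a constant rate (Appendix A). Random initialization supplies fluctuations of order $n^{-1/2}$, which suggests escape in time $O(\log n)$.

**Our contributions.** We show that this prediction can fail by an exponential margin.

1. **A polynomial lower bound at constant gap.** Separated clusters can persist for time $n^c$ on unweighted expanders, with $d$, $\beta$ and the cap radius fixed. The clusters can include any prescribed finite set of directions, and the effect survives changing $n^c$ edges at every token.

2. **Feedback inside a gradient flow.** Using only attractive, symmetric interactions, we build gadgets that wait for a set time, measure the displacement of the clusters, and return a proportional impulse. Together they realize any linear feedback law on the shape of the cluster configuration.

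## 2 Opinion Leaders on Expanders

### 2.1 The Lower Bound

Write $S_\alpha^+(u)$ for the cap of radius $\alpha$ centered at $u$, and $\mu_t$ for the empirical token distribution.

**Theorem 2.1 (Persistent leaders at constant spectral gap).** *Fix $d\ge3$, $\beta>0$, an integer $r\ge2$, and distinct directions $h_1,\dots,h_K$ that include $\pm e_1,\dots,\pm e_d$. There are constants $\lambda_0,\alpha,c,C>0$ such that, for infinitely many $n$, there exist a graph on $n$ tokens, disjoint groups $\mathcal I_1,\dots,\mathcal I_K$, and directions $u_1,\dots,u_n$ with the following properties.*

*(i) The spectral gap is at least $\lambda_0$, and all degrees are at most $Cn^{1/r}$. Each group has at least $n/(2K)$ tokens, and at most $n^{1-c}$ tokens belong to no group.*

*(ii) Let the $x_i(0)$ be independent and uniform on $S_\alpha^+(u_i)$. With probability at least $1-n^{-c}$, the solution of Eq. 1 satisfies*

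$$
|x_i(t)-h_j|\le\tfrac14e^{-t/2}+n^{-c},\qquad i\in\mathcal I_j,\quad 1\le j\le K,\quad 0\le t\le n^c .
$$

*This also holds for any fixed graph obtained by adding or deleting at most $n^c$ edges at each token.*

*(iii) Almost surely, all tokens eventually converge to one direction.*

Every direction is at distance at least $1$ from one of $\pm e_1$. This gives the following consequence.

**Corollary 2.2 (No spectral-gap bound).** *For large $n$, on the event in (ii), $W_2(\mu_t,\delta_x)\ge(8K)^{-1/2}$ for all $x$ and all $t\le n^c$. Any estimate $W_2(\mu_t,\delta_{x_\infty})\le C_Ge^{-\kappa_Gt}$ on this event therefore has $\log(\sqrt{8K}\,C_G)\ge\kappa_Gn^c$.*

On the same graphs, tokens starting in one common cap reach any fixed accuracy in time $O(1)$, by Liu and Song's theorem. To match their radius-graph assumption literally, take two disjoint copies, let adjacent tokens have distance $1$ and other pairs distance $2$, and set $R=1$.

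### 2.2 Explicit Opinion Leaders as Feedback

We first allow masses $m_v>0$ and symmetric weights $\omega_{vv'}\ge0$:

$$
m_v\dot x_v=\sum_{v'\ne v}\omega_{vv'}\mathcal K(x_v,x_{v'}).\tag{2}
$$

The first $K$ nodes, called *hubs*, have mass $1$ and will stay near $h=(h_1,\dots,h_K)$. Their displacements form the space $\mathcal T=\bigoplus_jh_j^\perp$. Let $\mathcal R=\{(\Omega h_j)_j:\Omega^\top=-\Omega\}$ be the infinitesimal rotations, and let $\Pi$ be the orthogonal projection onto $\mathcal W=\mathcal R^\perp$.

A *gadget* is a finite set of further nodes, each connected by a path to a hub. With the hubs held fixed, Eq. 2 gives a vector field $X(y;h)$ for the gadget state $y$. The gadget exerts on the hubs the force $F(y)=\big(\sum_v\omega_{jv}\mathcal K(h_j,y_v)\big)_j\in\mathcal T$.

A smooth vector field has a *fuse* if it has three equilibria of the following kinds.

- A saddle-node $p$, with a simple zero eigenvalue, all other eigenvalues stable, and a nonzero quadratic term on the center manifold.
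- A hyperbolic saddle $s$ with exactly one unstable eigenvalue $\chi$. The orbit $y^0$ leaving $p$ converges to $s$.
- A hyperbolic sink $q$, to which both orbits $y^\pm$ leaving $s$ converge.

Let $\psi\neq0$ solve the adjoint variational equation along $y^0$ and annihilate the tangent spaces of the stable manifold of $s$. Let $p^*$ be a left null vector of the linearization at $p$. For a perturbing field $Y$, set

$$
\mathcal E(Y)=p^*(Y(p)),\qquad \mathcal M(Y)=\int_{\mathbb R}\psi(t)\big(Y(y^0(t))\big)\,dt .
$$

A two-parameter family $X_\nu$ *unfolds* the fuse if the matrix $(\mathcal E,\mathcal M)(\partial_\nu X)$ is invertible. For a gadget with a fuse, define its *sensor* $\ell\in\mathcal T$ and *actuator* $b\in\mathcal T$ by

$$
\langle\ell,w\rangle=\mathcal M(\partial_hX\,w),\qquad b=F(q)-F(s).
$$

A slightly detuned fuse waits near $p$, lingers near $s$, and falls to $q$. A hub displacement $w$ shifts the time of the fall in proportion to $\langle\ell,w\rangle$, which gives the hubs an impulse along $b$.

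**Proposition 2.3 (Arbitrary linear feedback).** *There are finitely many gadgets, each with a fuse that has $\chi=1$ and is unfolded by two edge weights, such that the matrices $(\Pi b)(\Pi\ell)^\top$ form a basis of $\operatorname{End}(\mathcal W)$.*

Each fuse works only once. It can be very light, however, because its passage near $s$ amplifies the measurement. We can therefore use polynomially many fuses in turn.

**Proposition 2.4 (Robust balancing).** *There are $a_0,c,C>0$ such that, for every small $\delta>0$, there exist a system of the form of Eq. 2 and a state $x^\star$ with the following properties.*

*(a) There are at most $\delta^{-0.01}$ non-hub nodes, with masses in $[c\delta,\delta^{0.99}]$. Nonzero weights are at least $c\delta$, and $\sum_{v'}\omega_{vv'}\le Cm_v$. The forces between hubs balance at $h$.*

*(b) Every real function $f$ on the nodes satisfies $\sum_vm_v(f_v-f_1)^2\le C\sum_{v,v'}\omega_{vv'}(f_v-f_{v'})^2$.*

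*(c) Suppose each node starts within $\delta^2$ of its position in $x^\star$, and its velocity is perturbed arbitrarily by at most $\delta^2$. Then the hubs stay within $\sqrt\delta$ of $h$ until time $\delta^{-a_0}$.*

Replacing each node by a class of tokens then yields Theorem 2.1. All proofs are in Appendix C.

## 3 Conclusions

Groups on a connected expander can behave for polynomially long like the disconnected groups of implicit opinion leader dynamics. The common-cap assumption is unnecessary for almost sure consensus, but without it the spectral gap does not determine a rate.

## Appendix A. Discussion and Future Work

The delay does not come from a flat saddle. Let $q_{ij}$ be the adjacency matrix normalized to total sum one, and put $c_{ij}=\langle x_i,x_j\rangle$. Eq. 1 is gradient ascent on $\frac1{2\beta}\sum q_{ij}e^{\beta c_{ij}}$ in the degree-weighted metric. Following Markdahl et al. (2018), sum the Hessian over the $d$ directions $(\mathbf P^\perp_{x_i}e_l)_i$. The sum is at least

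$$
e^{-\beta}\sum q_{ij}(1-c_{ij})(d-2-c_{ij})\ge e^{-\beta}(\lambda V)^2,
$$

where $V$ is the degree-weighted variance of the tokens. The last step uses the Jensen and Poincaré inequalities. Thus the Hessian has an eigenvalue bounded below by a positive constant throughout the delay.

Our masks are designed for this purpose, and $c$, $\alpha$ and $\lambda_0$ are small and not explicit. We do not treat tokens that are uniform on the whole sphere, bounded degrees, or gaps close to $1$. We also prove no matching upper bound.

## Appendix B. Related Work

**Attention Dynamics.** The closest lower bounds are those of Geshkovski et al. (2024) for dense attention and Imaizumi et al. (2026) for positional kernels. Their lifetimes are exponential in $\beta$, because distant clusters barely interact. Here $\beta$ and the coupling between clusters are fixed. Chen et al. (2025) prove rates for dense mean-field attention at small $\beta$. They also give an example without consensus, which uses an exact symmetry of the initial density.

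**Consensus on Graphs.** Markdahl et al. (2018), Criscitiello et al. (2024) and, on the circle, Abdalla et al. (2022) prove qualitative synchronization results. Sidorenko and Thunberg (2026) obstruct consensus using directed weights. We know of no earlier polynomial lower bound from random initial states on undirected expanders with $d\ge3$ and fixed $\beta$.

**Saddles and Control.** Du et al. (2017) showed that almost sure avoidance of saddles can be very slow, using a specially built objective with a chain of saddles. Holding a system at a saddle by small timed corrections is the idea of Ott et al. (1990). Melnikov integrals, saddle-node bottlenecks, deadbeat control and mean-field coupling are classical. What is new here is their realization by the tokens of Eq. 1.

## Appendix C. Supplementary Proofs

Constants may depend on $d,\beta,r,h$ and on previously fixed objects, but never on $\delta$.

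### C.1 Leaders with Adjustable Response

An *anchor* is a sphere-valued function $Z$ of the hub positions, defined near $h$ by the following recursion. Each hub is an anchor. If the $Z_l$ are anchors and $\rho_l\ge0$, then a nondegenerate local maximizer of $\frac1\beta\sum_l\rho_le^{\beta\langle\cdot,Z_l\rangle}$ is an anchor. Write $z=Z(h)$ and $z_l=Z_l(h)$. Implicit differentiation gives

$$
DZ=H^{-1}\sum_l\rho_lT_{z,z_l}DZ_l,\qquad T_{z,z'}=\partial_2\mathcal K(z,z'),\tag{3}
$$

where $-H$ is the Hessian at the maximizer.

**Lemma C.1 (Open set of responses).** *For each $z\in\mathbb S^{d-1}$, the set $\mathcal A_z=\{DZ(h)|_{\mathcal W}:Z\text{ is an anchor},\ Z(h)=z\}$ has nonempty interior in $\operatorname{Hom}(\mathcal W,z^\perp)$.*

*Proof.* Any $v\in z'^\perp$ is a nonnegative combination of the vectors $\mathcal K(z',\pm e_i)$, with coefficients $O(|v|)$. Suppose there is an anchor at $z$, and $z'$ lies within a small fixed distance of $z$. Give that anchor weight $1$ and cancel its pull at $z'$ by small weights on the hubs $\pm e_i$. Then $H$ is close to $e^\beta I$, so we obtain an anchor at $z'$. By iteration, every point carries an anchor built from the hubs $\pm e_i$ alone.

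Combining two anchors at the same point averages their derivatives, so $\mathcal A_z$ is convex. It suffices to show that $\mathcal L_z=\operatorname{span}(\mathcal A_z-\mathcal A_z)$ is the whole space.

Form an anchor at $z'$ using weight $1$ on a fixed anchor at $z'$, weight $\epsilon$ on a variable anchor at $z$, and balancing hub weights $O(\epsilon)$. Eq. 3 gives $H^{-1}T_{z',z}\mathcal L_z\subseteq\mathcal L_{z'}$. Letting $\epsilon\to0$ gives $T_{z',z}\mathcal L_z\subseteq\mathcal L_{z'}$.

Let $z'$ lie at a small angle $\vartheta>0$ from $z$ in the unit direction $v$. Up to the factor $e^{\beta\cos\vartheta}$, the map $T_{z',z}$ fixes vectors orthogonal to $z$ and $z'$, and multiplies the component along the great circle by $\cos\vartheta-\beta\sin^2\vartheta\in(0,1)$. So it is invertible, and $T_{z,z'}T_{z',z}$ is a positive multiple of $I-c'vv^\top$ with $c'\ne0$.

It follows that $\mathcal L_z$ is invariant under left multiplication by every $vv^\top$. These matrices generate the algebra $\operatorname{End}(z^\perp)$. Hence $\mathcal L_z$ consists of all maps vanishing on some subspace $\mathcal W_0\subseteq\mathcal W$. By invertibility of $T_{z',z}$, this subspace does not depend on $z$.

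Take $w\in\mathcal W_0$. All anchors at $z$ then have the same response $w(z)=DZ\,w$. Divide the great circle through $\pm e_i,\pm e_j$ into short equal arcs, with these four points among the division points. Each division point is the anchor obtained from its two neighbors with equal weights. By Eq. 3, the component of $w(z)$ along the circle is the average of its two neighboring values, so it is constant. Therefore

$$
\langle w(e_i),e_j\rangle=-\langle w(e_j),e_i\rangle=-\langle w(-e_i),e_j\rangle .
$$

Thus $w(\pm e_i)=\pm\Omega e_i$ for a skew matrix $\Omega$. An anchor at $h_j$ built from these hubs rotates with them, so $w_j=\Omega h_j$ for all $j$. Hence $w\in\mathcal R\cap\mathcal W=\{0\}$. ∎

### C.2 Tuning and Response of a Fuse

Let $X_\nu$ be a smooth family with a fuse at $\nu=0$. We use the stable and center manifold theorems, including the strong stable foliation (Hirsch et al., 1977; Shilnikov et al., 1998, Chapters 2 and 5). They give local coordinates in which

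$$
\begin{aligned}
\text{near }p:&\quad \dot\xi=f(\xi,\nu),&&\dot\zeta=B(\xi,\zeta,\nu)\zeta,\\
\text{near }s:&\quad \dot\eta=\widehat\chi(\eta,\zeta,\nu)\eta,&&\dot\zeta=B'(\eta,\zeta,\nu)\zeta .
\end{aligned}
$$

Here $\partial_\xi^2f>0$, the symmetric parts of $B,B'$ are uniformly negative definite, and $\widehat\chi(0,0,\nu)$ is the unstable eigenvalue. The coordinates are $C^4$ jointly with $\nu$, and can be chosen to depend continuously on the family in the $C^\infty$ topology.

If $v$ solves the variational equation forced by $Y$, then

$$
\tfrac d{dt}\psi(v)=\psi(Y).\tag{4}
$$

Near $p$, the covector $\psi$ annihilates $\dot y^0$ and so has only $\zeta$-components. Near $s$, it is a multiple of $d\eta$. It therefore decays exponentially in both time directions.

Fix a small $\xi_0>0$. Let $\Sigma(\nu)$ be the $\eta$-coordinate, after a fixed long time, of the orbit through $(\xi_0,0)$. Let $f_{\min}(\nu)=\min_\xi f(\xi,\nu)$. At $\nu=0$, the derivatives of $f_{\min}$ and $\Sigma$ are nonzero multiples of $\mathcal E(\partial_\nu X)$ and $\mathcal M(\partial_\nu X)$. For $\Sigma$, apply Eq. 4 to the $\nu$-derivative of the orbit. At negative times this derivative is bounded modulo $\dot y^0$, so the boundary term at $-\infty$ vanishes.

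If the family unfolds the fuse, the inverse function theorem for $(f_{\min},\Sigma)$ has two consequences.

**Persistence.** Every nearby family has an unfolded fuse at a nearby parameter. Its equilibria and its functionals $\mathcal E,\mathcal M$ vary continuously.

**Timing.** Along the curve $\Sigma=0$, with $f_{\min}>0$, the passage time $\int_{-\xi_0}^{\xi_0}d\xi/f$ is continuous and of order $f_{\min}^{-1/2}$. So for each large $S$ there is a parameter $\nu_S=O(S^{-2})$ with an orbit $y^S$ that starts at $(-\xi_0,0)$, reaches $(\xi_0,0)$ at time $S$, and converges to the saddle.

When working at parameter $\nu_S$, we write $s,\chi,y^\pm,\psi$ for the corresponding objects, with $\psi$ taken along $y^S$. Normalize them by

$$
\psi(t)=e^{-\chi(t-S)}\big(1+O(e^{-c(t-S)})\big)d\eta\quad(t\to\infty),\qquad
\eta(y^\pm(t))=\pm e^{\chi t}\big(1+O(e^{\chi t})\big)\quad(t\to-\infty).
$$

Uniformly in $S$, we have $|\psi(t)|\le Ce^{-c|t-S|}$ and $|\dot y^\pm(t)|\le Ce^{-c|t|}$.

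**Lemma C.2 (Response of a fuse).** *Suppose $\chi=1$ at $\nu=0$. There is $a\in(0,0.1]$ with the following property. Let $\delta$ be small, $\tau=\log(1/\delta)$, and $\tau\le S\le\delta^{-0.01}$. Let $\dot y=X_{\nu_S}(y)+g(t)$ with $|y(0)-y^S(0)|=O(\delta^2)$. Suppose that, for a vector field $g_0$ along $y^S$,*

$$
|g|,|g_0|\le\delta^{0.99},\qquad |g-g_0|=O\big(\delta^{1.98}+\delta^{0.99}|y-y^S|\big).
$$

*Suppose also that $I=\int_0^\infty\psi(g_0)\,dt$ satisfies $\delta/2\le|I|\le2\delta$. Then, for every Lipschitz $F$ and all $t\ge0$,*

$$
F(y(t))=F(y^S(t))-F(s)+F\big(y^{\operatorname{sign}I}(t-S+\chi^{-1}\log|I|)\big)+O(\delta^a).
$$

*Proof.* Since $\chi=1+O(S^{-2})$, we have $e^{-\chi\tau}=(1+o(1))\delta$. Put $t_1=S+\tau/4$.

On $[0,S]$, the linearized flow along $y^S$ contracts $\zeta$ and multiplies $\xi$ by a ratio of two values of $f$. Its norm is therefore $O(S^2)$. Between times $t\ge t'\ge S$, its norm is $O(e^{\chi(t-t')})$. Variation of constants and a continuity argument give

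$$
|y-y^S|\le CS^3\delta^{0.99}e^{\chi\tau/4}=O(\delta^{0.71})\qquad\text{on }[0,t_1],
$$

because the quadratic remainder $O(\delta^{1.42})$ is smaller than $\delta^{0.99}$.

Integrating Eq. 4 yields $\psi(y-y^S)(t_1)=I+O(\delta^{1.24})$. The largest error comes from the part of $I$ after $t_1$. Consequently, for some $a\in(0,0.1]$,

$$
\eta(t_1)=Ie^{\chi\tau/4}(1+O(\delta^a)),\qquad \zeta(t_1)=O(\delta^a).
$$

Let $\widehat y(t)=y^{\operatorname{sign}I}(t-S+\chi^{-1}\log|I|)$, with coordinate $\widehat\eta$. The quantity $D=\log(\eta/\widehat\eta)$ is $O(\delta^a)$ at $t_1$. From then until the exit from a small fixed neighborhood of $s$, $|\eta|$ grows at rate at least $1/2$ from a value of order $\delta^{3/4}$. While $|D|\le1$, we also have

$$
|\zeta|\le C\delta^ae^{-c(t-t_1)}+C\delta^{0.99},\qquad
|\dot D|\le C\big(|\widehat\eta||D|+|\zeta|+\delta^{0.99}/|\eta|\big).
$$

This interval has length $O(\tau)$, and $\int|\widehat\eta|=O(1)$ on it. Grönwall's inequality gives $D=O(\delta^a)$.

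After the exit, both orbits reach a contracting neighborhood of the sink in bounded time. Hence $|y-\widehat y|=O(\delta^a)$ for all $t\ge t_1$. Finally, $\widehat y-s=O(\delta^a)$ before $t_1$, and $y^S-s=O(\delta^a)$ after $t_1$. ∎

### C.3 Proof of Proposition 2.3

**A model fuse.** Use latitude $\varphi$ and longitude $\vartheta$ on $\mathbb S^2\subseteq\mathbb S^{d-1}$, extended by nearest-point projection. Choose a smooth $V$ that, near the band $|\varphi|\le\pi/3$, equals

$$
\phi(\varphi)+\cos(4\varphi)(1-\cos\vartheta)-\operatorname{dist}(\cdot,\mathbb S^2)^2,\qquad \phi'(\varphi)=-\varphi(\varphi-\pi/4)^2 .
$$

Its gradient has a fuse with $p=(\pi/4,0)$, $s=(0,0)$ and $q=(0,\pi)$. The orbit $y^0$ follows the meridian $\vartheta=0$, and $y^\pm$ are the two halves of the equator.

Consider the functionals $\mathcal E(\nabla U)$, $\mathcal M(\nabla U)$ and $\mathcal B(U)=U(q)-U(s)$ on smooth functions $U$. None vanishes identically, and a suitable bump at an interior point of $y^0$ is detected only by $\mathcal M$. Thus each of the pairs $(\mathcal E,\mathcal M)$ and $(\mathcal B,\mathcal M)$ is linearly independent.

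**Realization by fixed representatives.** By the Funk–Hecke formula, the kernel $e^{\beta\langle y,z\rangle}$ has a nonzero eigenvalue on every space of spherical harmonics. So every polynomial on the sphere is the integral of this kernel against a polynomial density. Adding a constant makes the density positive and changes the integral by a constant. Taking Riemann sums shows that positive combinations of the functions $e^{\beta\langle\cdot,z\rangle}$ are dense in $C^\infty$ modulo constants.

The derivatives $e^{\beta\langle\cdot,z\rangle}\langle\cdot,v\rangle$ with $v\perp z$ also have dense span modulo constants. Indeed, their closed span contains every difference $e^{\beta\langle\cdot,z\rangle}-e^{\beta\langle\cdot,z'\rangle}$, and we may average over $z'$.

Choose finitely many points such that $(\mathcal E,\mathcal M)$ is independent on their kernels and $(\mathcal B,\mathcal M)$ is independent on their derivatives. Approximate $V$, modulo constants, by $\frac1\beta\sum_{l\le L}\rho_le^{\beta\langle\cdot,z_l\rangle}$, with all $\rho_l>0$ and with weight at least $1$ on the chosen points. This is possible by subtracting their kernels before approximating.

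By persistence, a small change of two weights gives this potential a fuse that those weights unfold. For $v\in\bigoplus_lz_l^\perp$, put $U_v=\sum_l\rho_le^{\beta\langle\cdot,z_l\rangle}\langle\cdot,v_l\rangle$. Using the new fuse, define

$$
\langle\widetilde b,v\rangle=\mathcal B(U_v),\qquad\langle\widetilde\ell,v\rangle=\mathcal M(\nabla U_v).
$$

For a sufficiently accurate approximation, $\widetilde b$ and $\widetilde\ell$ are linearly independent.

Choose anchors $Z=(Z_1,\dots,Z_L)$ at $z_1,\dots,z_L$. By Lemma C.1, the attainable pairs $(\Pi DZ^\top\widetilde b,\ \Pi DZ^\top\widetilde\ell)$ contain an open subset of $\mathcal W^2$. A bilinear form vanishing on an open set is zero. So finitely many choices of $Z$ give outer products that form a basis of $\operatorname{End}(\mathcal W)$. It remains to realize each choice approximately by a gadget.

**Symmetric weights.** We may assume that no $Z_l$ is a hub, by inserting an anchor that copies it. List the non-hub anchors in their order of construction. Make the $j$-th one a node of mass $\epsilon^j$, joined to its representatives by its defining weights multiplied by $\epsilon^j$. Later nodes affect its velocity by $O(\epsilon)$.

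At $\epsilon=0$, the linearization is block triangular with stable diagonal blocks. For small $\epsilon$, the network therefore has a hyperbolic sink whose response to the hubs is as close as desired to that of the anchors. Fix such an $\epsilon$. Let $Z$ now denote this whole equilibrium, and extend $\widetilde b,\widetilde\ell$ by zero.

Add a last node of mass $\epsilon'$, joined to $Z_l$ with weight $\epsilon'\rho_l$. At $\epsilon'=0$ it does not affect the network, and the joint vector field has an unfolded fuse. Persistence gives one for small $\epsilon'>0$.

We compute its sensor at $\epsilon'=0$. The last component of $\psi$ is the adjoint solution of the single-node fuse. The constant vector $(DZ\,w,0)$ solves the variational equation forced by $\partial_hX\,w-(0,\nabla U_{DZw})$. By Eq. 4, $\mathcal M$ vanishes on this forcing. Thus $\ell\to DZ^\top\widetilde\ell$ as $\epsilon'\to0$, up to normalization.

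For the actuator, let $\Phi(h,Z)$ be the interaction energy of the network, so that $DZ=-\Phi_{ZZ}^{-1}\Phi_{Zh}$. A small force $v$ on the network changes its equilibrium force on the hubs by $-\Phi_{hZ}\Phi_{ZZ}^{-1}v=DZ^\top v$, to first order. The forces exerted by the last node at $q$ and at $s$ differ by $\epsilon'(\widetilde b+o(1))$. Hence $b/\epsilon'\to DZ^\top\widetilde b$.

Being a basis is an open condition and is unaffected by nonzero scalar factors. Finally, multiply all masses in each gadget by a common factor to make $\chi=1$. ∎

### C.4 Proof of Proposition 2.4

**The hubs.** Since the hubs include all $\pm e_i$, there are $c_j>0$ with $\sum_jc_jh_j=0$. Join hubs $j\ne l$ with weight $\gamma c_jc_le^{-\beta\langle h_j,h_l\rangle}$, where $\gamma>0$ is a small constant. Then $h$ is an equilibrium of the hubs alone. In the coordinates $w_j=\mathbf P^\perp_{h_j}x_j$, its linearization $A$ is symmetric, vanishes on $\mathcal R$, and has norm $O(\gamma)$.

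Take an exponent $a$ valid in Lemma C.2 for all gadgets. Decrease it so that the tails of $\psi(S+\cdot)$ and $\dot y^\pm$ beyond $\pm\tau/2$ are $O(\delta^a)$, both pointwise and in integral. Put $a_0=a/100$ and require $\|A\|\le a_0$. Set

$$
N=\lfloor\delta^{-a_0}\rfloor,\qquad S_k=2k\tau,\qquad T=S_N .
$$

**The gains.** List each gadget of Proposition 2.3 twice, with signs $\sigma_i=\pm1$. For each $k\le N$ and each $i$, attach a copy of gadget $i$ with parameter $\nu_{S_k}$. Multiply all its masses and weights by a factor $\theta_{ki}$, chosen below. This leaves its vector field unchanged and multiplies its force by $\theta_{ki}$.

For this copy, put $\delta_{ki}=e^{-\chi_{ki}\tau}=(1+o(1))\delta$, and define

$$
\langle\Lambda_{ki}(t),w\rangle=\psi(t)(\partial_hX\,w),\qquad J_{ki}(t)=\mathbf 1_{|t|\le\tau/2}\,\tfrac d{dt}F(y^{\sigma_i}(t)),
$$

$$
\ell_{ki}=\int_{-\tau/2}^{\tau/2}e^{At}\Lambda_{ki}(S_k+t)\,dt,\qquad b_{ki}=\int e^{-At}J_{ki}(t)\,dt .
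$$

By dominated convergence, $(\ell_{ki},b_{ki})\to(\ell_i,b_i)$ as $\gamma,\delta\to0$, uniformly in $k$. By rotational invariance, $\Omega y^{S_k}$ solves the variational equation forced by $\partial_hX\,\Omega h$. Since $e^{At}$ fixes $\mathcal R$, Eq. 4 gives

$$
\ell_{ki}-\Pi\ell_{ki}=O(\delta^a).\tag{5}
$$

The convex hull of the matrices $\sigma_i(\Pi b_i)(\Pi\ell_i)^\top$ contains a ball about zero in $\operatorname{End}(\mathcal W)$. Fix $\gamma$ so small that, for all small $\delta$ and all $k$, the hull of $Q_{ki}=\sigma_i(\Pi b_{ki})(\Pi\ell_{ki})^\top$ contains the ball of half that radius.

Write $-e^{A\tau}|_{\mathcal W}-\sum_iQ_{ki}$ as a nonnegative combination of the $Q_{ki}$, and add $1$ to each coefficient. This gives

$$
\sum_ig_{ki}Q_{ki}=-e^{A\tau}|_{\mathcal W},\qquad1\le g_{ki}\le C\delta^{-a_0}.\tag{6}
$$

Set $\theta_{ki}=\chi_{ki}\delta_{ki}g_{ki}$. Then $c\delta\le\theta_{ki}\le C\delta^{1-a_0}$, and $\sum_{k,i}\theta_{ki}=O(\delta^{1-2a_0})$.

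**The reference motion.** For each copy, let

$$
\overline F_{ki}(t)=F(y^{S_k}(t))-F(s)+F(y^{\sigma_i}(t-S_k-\tau)).
$$

Solve $\dot{\overline w}=A\overline w+\sum\theta_{ki}\overline F_{ki}$ on $[0,T]$. On eigenspaces of $A$ with positive eigenvalue, integrate backward from zero at $T$. On the others, integrate forward from zero at $0$. Then $|\overline w|\le CT\sum\theta_{ki}\le\delta^{1-4a_0}$. Put $\overline w=0$ after $T$.

Each gadget has a parameter direction $\nu'$ with $\mathcal M(\partial_{\nu'}X)\neq0$. Shift the parameter of copy $(k,i)$ by $o_{ki}\nu'$, where $o_{ki}=O(\delta^{1-4a_0})$ solves

$$
\int_0^\infty\big(\langle\Lambda_{ki},\overline w\rangle+o_{ki}\,\psi(\partial_{\nu'}X)\big)\,dt=\sigma_i\delta_{ki}.\tag{7}
$$

We treat this shift as a forcing, so all objects above keep their definitions. The state $x^\star$ places the hubs at $\overline w(0)$ and each copy at $y^{S_k}(0)$.

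Property (a) is immediate. For (b), the hubs form a complete graph with fixed weights. Every other node reaches a hub by a path of bounded length within its copy, with weights comparable to its mass. Apply Cauchy–Schwarz along these paths, and use that the copies have bounded size and total mass at most $1$.

**Stability.** To prove (c), put $\widetilde w=w-\overline w$. Let $t_*\le T$ be maximal such that $|\widetilde w|\le\delta^{1+a/2}$ on $[0,t_*]$. In order to apply Lemma C.2, continue each copy after $t_*$ with $\widetilde w=0$ and no velocity perturbation.

The lemma applies with $g_0=\partial_hX\,w+o_{ki}\partial_{\nu'}X$. By Eq. 7, $I=\sigma_i\delta_{ki}+\int\langle\Lambda_{ki},\widetilde w\rangle$. The fall of copy $(k,i)$ is therefore advanced by

$$
\Delta_{ki}=\frac1{\chi_{ki}}\log\frac{|I|}{\delta_{ki}}
=\frac{\sigma_i}{\chi_{ki}\delta_{ki}}\int_{|t-S_k|\le\tau/2}\langle\Lambda_{ki},\widetilde w\rangle\,dt+O(\delta^a)=O(\delta^{a/2}).\tag{8}
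$$

Expand the forces in Lemma C.2 to first order in $\Delta_{ki}$. The nonlinear terms in the hub equation and the velocity perturbation are $O(\delta^{1.98})$. Thus, on $[0,t_*]$,

$$
\dot{\widetilde w}=A\widetilde w+\sum_{k,i}\theta_{ki}\Delta_{ki}J_{ki}(t-S_k-\tau)+O(\delta^{1+a-2a_0}).\tag{9}
$$

Write $\widetilde w_k=\widetilde w(S_k)$. The $k$-th pulse begins at $S_k+\tau/2$, so only indices with $S_k+\tau/2\le t_*$ matter. No pulse is active for $|t-S_k|<\tau/2$. On that interval, Eq. 9 gives $\widetilde w(t)=e^{A(t-S_k)}\widetilde w_k+O(\delta^{1+a-3a_0})$. With Eqs. 5 and 8, we obtain

$$
\theta_{ki}\Delta_{ki}=\sigma_ig_{ki}\langle\Pi\ell_{ki},\widetilde w_k\rangle+O(\delta^{1+a-4a_0}).\tag{10}
$$

If $S_{k+1}\le t_*$, integrate Eq. 9 from $S_k$ to $S_{k+1}$:

$$
\Pi\widetilde w_{k+1}=e^{A\tau}\Big(e^{A\tau}+\sum_ig_{ki}Q_{ki}\Big)\Pi\widetilde w_k+O(\delta^{1+a-5a_0}).
$$

The bracket vanishes on $\mathcal W$ by Eq. 6. Hence $\Pi\widetilde w_k=O(\delta^{1+a-5a_0})$ for $k\ge2$. The same bound holds for $k=1$, by Eq. 9 and $|\widetilde w(0)|=O(\delta^2)$.

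Eq. 10 now gives $\theta_{ki}\Delta_{ki}=O(\delta^{1+a-6a_0})$. Integrating Eq. 9 over at most $2\tau$ bounds $\Pi\widetilde w(t)$ by $O(\delta^{1+a-8a_0})$ for all $t\le t_*$. On $\mathcal R$ we have $A=0$, so summing the $O(N)$ pulses and the remainder bounds that component by $O(\delta^{1+a-7a_0})$.

Since $8a_0<a/2$, the inequality defining $t_*$ is strict throughout. Thus $t_*=T\ge\delta^{-a_0}$, and (c) follows. ∎

### C.5 Proof of Theorem 2.1

**The mask.** Take the system of Proposition 2.4 and a small constant $\kappa>0$. Define a stochastic matrix by $P_{vv'}=\kappa\omega_{vv'}/m_v$ for $v'\ne v$, so that $P_{vv}=1-O(\kappa)$. Let $M=\delta^{-C_0}$, where $C_0\ge6$ is chosen below, and put

$$
M_v=\big\lfloor M(m_vP_{vv}/r)^{1/(r+1)}\big\rfloor\ge\delta M .
$$

Replace node $v$ by the class of words in $\{1,\dots,M_v\}^r$. Join two words if they differ in at most one letter, which includes self-loops. Between classes $v\neq v'$, place $\lfloor\kappa M^{r+1}\omega_{vv'}\rfloor$ edges, with degrees differing by at most one on each side. To do so, assign the edges to one side in consecutive blocks and to the other side cyclically.

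A token of class $v$ has $P_{vv'}M^{r+1}m_v/M_v^r+O(1)$ neighbors in each class $v'$, including its own. Its neighbor fractions therefore equal $(P_{vv'})_{v'}$ up to a total error $O(\delta^{-2}/M)$. Changing $\delta^{-1}$ edges at each token perturbs the velocities by no more than this order, so the proof of (ii) below covers such changes.

Let $\mathcal I_j$ be the class of hub $j$. Then $n\asymp M^r$, and all degrees are $O(M)$. The hub classes have equal sizes up to factors $1+O(\kappa)$. By (a), the other classes contain a fraction $O(\delta^{1/3})$ of the tokens.

**The spectral gap.** Let $f$ be a function on tokens, with class means $\overline f_v$ and energy $\mathcal D=\sum_{i\sim j}(f_i-f_j)^2$. The graph inside a class has gap $M_v/(r(M_v-1)+1)\ge1/r$, and it carries at least half of each degree. Hence

$$
\sum_i\deg(i)(f_i-\overline f_{v(i)})^2\le C\mathcal D .
$$

Comparing class means along the edges between classes then gives $\kappa M^{r+1}\sum\omega_{vv'}(\overline f_v-\overline f_{v'})^2\le C\mathcal D$. Class $v$ has total degree at most $2M^{r+1}m_v$. Property (b) now yields $\sum_i\deg(i)(f_i-\overline f_1)^2\le C\mathcal D/\kappa$. The gap is thus bounded below independently of $\delta$, which proves (i).

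**The caps.** Given centers $u=(u_v)$, let $\mu_{v,0}$ be uniform on $S_\alpha^+(u_v)$. Transport $\mu_{v,t}$ by the field

$$
\sum_{v'}P_{vv'}\int\mathcal K(\cdot,y)\,d\mu_{v',t}(y).
$$

This system is well posed and continuous in $u$, because $\mathcal K$ is Lipschitz. Let $\varsigma$ be the largest diameter of a support. Since

$$
\mathcal K(x,y)=e^\beta(y-x)+O(|x-y|^2),\tag{11}
$$

we have $\dot\varsigma\le-(1-C\kappa-C\varsigma)\varsigma$. For small $\kappa$ and $\alpha$, it follows that $\varsigma(t)\le2\alpha e^{-t/2}$.

Let $x_v^u(t)$ be the characteristic starting at $u_v$, and put $t_0=6\tau$. The maps $u\mapsto x^u(t)$ form a homotopy from the identity on a product of spheres. Each has degree one and is therefore surjective. Choose $u$ with $x^u(t_0)=x^\star$, and give every token the center of its class. At time $t_0$, each support lies within $\delta^3$ of $x_v^\star$.

Let $R(t)=\max_{j\le K}|x_j^u(t)-h_j|$. By (a), $|\dot R|\le C\kappa(R+\sqrt\delta)+C\alpha e^{-t/2}$, and by (c), $R(t_0)\le\sqrt\delta$. For small $\kappa$, Grönwall's inequality applied backward gives

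$$
R(t)\le C\alpha e^{-t/2}+\delta^{1/3},\qquad t\le t_0.\tag{12}
$$

**Sampling.** Let $\widehat x_i(t)$ be the characteristic starting at the random point $x_i(0)$. These paths are independent. They satisfy Eq. 1 up to the error $O(\delta^{-2}/M)$ and a fluctuation term. Conditionally on $\widehat x_i$, that term is an average of independent, bounded, centered vectors.

By Hoeffding's inequality, at each time the expected maximum of the fluctuations over all tokens is $O\big(\sqrt{\log n/(\delta M)}\big)$. Grönwall's inequality on $[0,t_0]$ costs a factor $\delta^{-C}$, with $C$ independent of $C_0$. For $C_0$ large, Markov's inequality shows that, with probability at least $1-\delta$,

$$
\max_i\sup_{t\le t_0}|x_i(t)-\widehat x_i(t)|\le\delta^3.\tag{13}
$$

**Later times.** Work on this event, and let $\varsigma$ now be the largest diameter of a class of tokens. Then $\varsigma(t_0)=O(\delta^3)$. By Eq. 11, within class $v$,

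$$
\dot x_i=P_{vv}e^\beta\big((\mathsf Qx)_i-x_i\big)+\phi_v(t)+O(\kappa\varsigma+\varsigma^2+\delta^3).
$$

Here $\mathsf Q$ averages over resampling one random letter, and $\phi_v$ is common to the class. Under the associated semigroup, each letter is resampled at rate at least $1/(2r)$. The semigroup therefore multiplies diameters by at most $re^{-t/(2r)}$. For small $\kappa$, variation of constants and a continuity argument give $\varsigma(t)=O(\delta^3)$ for all $t\ge t_0$.

Select one token from each class. In the time variable $\kappa(t-t_0)$, these tokens solve Eq. 2 with velocity errors $O(\delta^3/\kappa)\le\delta^2$, starting within $\delta^2$ of $x^\star$. By (c), every token of $\mathcal I_j$ stays within $2\sqrt\delta$ of $h_j$ for $t_0\le t\le\delta^{-a_0}$. Combine this with Eqs. 12 and 13, take $\alpha$ small, and use $n\asymp\delta^{-rC_0}$. This proves (ii) for a sufficiently small $c$.

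**Eventual consensus.** We use Theorem 1 of Criscitiello et al. (2024), due to Markdahl et al. (2018). For $d\ge3$, a connected undirected graph, and an analytic $\varphi$ with $\varphi'>0$ and $\varphi''\ge0$, gradient ascent on $\sum_{i\sim j}\varphi(\langle x_i,x_j\rangle)$ reaches consensus from almost every initial state. The conclusion does not depend on the Riemannian metric (their Remark 8).

Eq. 1 is such a flow, with $\varphi(t)=e^{\beta t}/\beta$ and the degree-weighted metric. Our initial law has a density, so (iii) follows. ∎
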